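# Differentiating Through Davis–Yin Splitting Without Constraint Qualifications, at an Explicit Linear Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network that predicts the costs of an integer linear program can be trained by differentiating a quadratically regularized relaxation, solved with Davis–Yin splitting (DYS). McKenzie, Wu Fung and Heaton support this by proving that the Jacobian of the DYS operator has norm less than one under the linear independence constraint qualification (LICQ). However, LICQ fails for every shortest path that misses a node. We remove this hypothesis. We show that the Jacobian is always a contraction off a subspace that does not affect the output, and we compute the contraction factor exactly. We then prove that derivatives backpropagated through the actual iterates converge linearly, in mean square and almost everywhere. The mean-square bound is non-asymptotic, and its rate depends only on the constraint matrix and the normalized step size. For totally unimodular problems the rate is inverse polynomial in the dimension. Neither unique multipliers nor strict complementarity is needed.

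## 1 Introduction

Decision-focused learning fits a cost predictor $w_\Theta$ by judging the decisions it produces. When the decision solves an integer linear program, a common differentiable surrogate is

$$x_\Theta \triangleq \operatorname*{arg\,min}_{x\in\mathcal C}\; w_\Theta^\top x+\tfrac12 x^\top Qx,\qquad \mathcal C=\{x\in\mathbb R^n: Ax=b,\ x\ge0\}\neq\emptyset, \tag{1}$$

with $Q=\gamma I$. The `DYS-net` of McKenzie et al. (2024) computes $x_\Theta$ by iterating a Davis–Yin operator $T_\Theta$ with step size $\alpha\in(0,2/\gamma)$. Their main result (Theorem 6 there) says that if $A$ has full rank and LICQ holds at $x_\Theta$, then $\|\partial T_\Theta/\partial z\|<1$ at the fixed point. Their guarantees for the backward pass rest on this inequality.

This result has two limits. First, combinatorial polytopes are often degenerate, and we will see that the norm equals one whenever LICQ fails. Second, it concerns a single Jacobian at the limit. A forward pass stops after $K$ steps, and the Jacobians it meets can differ from the limiting one at every step. So the result does not say how accurate the computed derivative is, even under LICQ.

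**Contribution** We address both limits.

▷ For every $A$ and at every point, we split $\partial T_\Theta/\partial z$ into a projection that does not affect the output and a contraction whose norm we compute (Theorem 3). This contains the theorem of McKenzie et al.

▷ Our main result (Theorem 5) is an explicit linear rate for backpropagation through the iterates, with no nondegeneracy assumption. For totally unimodular problems, accuracy $\varepsilon$ takes $O(n^4\log(n/\varepsilon))$ iterations, apart from terms depending on the size of the data (Corollary 8).

▷ We show that linear convergence persists almost everywhere when $A$, $b$ and $Q$ are also learned (Theorem 7).

## 2 Preliminaries

**The DYS Operator** Let $Q$ be symmetric with $q\triangleq\|I-\alpha Q\|<1$, where $\alpha>0$. For $Q=\gamma I$ this means $\alpha\in(0,2/\gamma)$. Let $P$ be the orthogonal projection onto $\mathcal H_1=\operatorname{Null}(A)$, and let $P^\perp=I-P$. Write $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$. Applied to (1), the splitting of Davis & Yin (2017) reads $z^{k+1}=T_\Theta(z^k)$ and $x^k=z^k_+$, where

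$$T_\Theta(z)=P(I-\alpha Q)z_+-P^\perp z_--\alpha Pw_\Theta+A^\dagger b. \tag{2}$$

For $Q=\gamma I$ this is the operator of `DYS-net`. Projecting $z-T_\Theta(z)$ onto $\mathcal H_1^\perp$ and $\mathcal H_1$ shows that the fixed points are the vectors $x-s$ with

$$x\in\mathcal C,\qquad s\ge0,\qquad x^\top s=0,\qquad Ps=\alpha P(Qx+w_\Theta). \tag{3}$$

These are the KKT conditions of (1). Hence fixed points exist and all have $x=x_\Theta$. The multiplier $s$ need not be unique.

**Backpropagation** Let $D_z$ be the projection onto $\mathcal H_{2,z}=\operatorname{Span}(e_i:z_i>0)$, and let $D_z^\perp=I-D_z$. With the convention $\operatorname{ReLU}'(0)=0$,

$$M_z\triangleq\frac{\partial T_\Theta}{\partial z}=P^\perp D_z^\perp+P(I-\alpha Q)D_z. \tag{4}$$

Backpropagation through $K$ steps evaluates

$$\frac{dz^{k+1}}{d\Theta}=M_{z^k}\frac{dz^k}{d\Theta}-\alpha P\frac{dw_\Theta}{d\Theta},\qquad \frac{dx^K}{d\Theta}=D_{z^K}\frac{dz^K}{d\Theta}. \tag{5}$$

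A Lipschitz function has zero derivative almost everywhere on its zero set. So, for locally Lipschitz inputs, (5) gives the classical derivatives almost everywhere. The same holds along any segment.

**Condition Numbers** Let $\chi\ge1$ be the smallest number such that

$$\|v\|\le\chi\operatorname{dist}(v,\mathcal W)$$

whenever $\mathcal W\in\{\mathcal H_1,\mathcal H_1^\perp\}$ and no nonzero vector of $\mathcal W$ is supported in $\operatorname{supp}(v)$. It is finite because there are finitely many supports. This is a form of the Dikin–Stewart–Todd condition number of $A$; see Ekbatani et al. (2021). Put

$$\mu=1-q^2,\qquad \nu=\frac1{\chi^2+1/\mu},\qquad \lambda=10^{-4}\mu\nu^2. \tag{6}$$

Let $\delta>0$ be the least distance from $\mathcal C$ to a coordinate subspace that it does not meet, with $\delta=\infty$ if there is none.

**Dependence on the Weights** We study functions along segments $\Theta(t)=(1-t)\Theta_0+t\Theta_1$, $t\in[0,1]$, and a dot denotes $d/dt$. Functions of $t$ are extended to $\mathbb R$ by their endpoint values. We write $\operatorname{Var}(\dot u)$ for the essential total variation of $\dot u$ on $\mathbb R$, so that $\|\dot u\|_\infty\le\operatorname{Var}(\dot u)/2$.

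**Definition 1.** A map $\Theta\mapsto u_\Theta$ on $\mathbb R^p$ is *regular* if it is locally Lipschitz and $\operatorname{Var}(\dot u)<\infty$ on every segment.

All $C^2$ maps are regular. So are ReLU networks, which are piecewise polynomial along segments. We assume throughout that $w_\Theta$ and the initialization $z^0_\Theta$ are regular. To a segment we attach

$$R=\sup_t\operatorname{dist}\big(z^0_{\Theta(t)},\operatorname{Fix}T_{\Theta(t)}\big),\qquad V=\operatorname{Var}(\dot z^0)+\alpha\operatorname{Var}(\dot w),\qquad K_0=\frac{2R^2}{\mu\delta^2}.$$

## 3 Related Works

**Jacobian-free Backpropagation** Fung et al. (2022) introduced Jacobian-free backpropagation (JFB) for contractions, and McKenzie et al. (2024) applied it to (2) under LICQ. Li et al. (2026) extend the contraction estimate to all Clarke Jacobians of a related DYS operator. They assume that the inequality constraints have full row rank, which implies LICQ. Gelphman et al. (2026) analyze training with JFB under contraction and leave averaged operators open. The multi-term Neumann variant used below follows Liao et al. (2018) and Geng et al. (2021).

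**Differentiating Iterative Algorithms** The closest results to Theorem 5 are those of Bolte et al. (2022) and Grazzi et al. (2024). They prove linear convergence of derivatives for nonsmooth maps that are contractions, at least near a unique fixed point. Mehmood & Ochs (2022) use partial smoothness and a nondegeneracy condition, under which the active set is eventually constant. Pauwels & Vaiter (2023) treat the smooth Sinkhorn iteration by splitting off a neutral direction. In the example of Section 5.2, contraction, nondegeneracy and smoothness at the limit all fail for every cost vector.

**Polyhedral Geometry** Linear convergence of the iterates on polyhedral problems is a classical consequence of error bounds going back to Hoffman (1952). Our explicit version uses standard proximity arguments (Ekbatani et al., 2021; Cole et al., 2023). Theorem 3 adapts the Friedrichs-angle analysis of Douglas–Rachford splitting by Bauschke et al. (2014). The limiting matrix in Corollary 4 is a generalized Jacobian in the sense of Han & Sun (1997), shown to be conservative by Yang et al. (2026).

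**Truncation in Sobolev Spaces** Bourdaud & Meyer (1991) proved that $u\mapsto u_+$ is bounded on $H^\sigma$ for $0<\sigma<3/2$. Musina & Nazarov (2017) express the $H^\sigma$ inner product of $u_+$ and $u_-$ as a double integral. Lemma 11 starts from a finite-difference form of their identity. What we add is a growth estimate for (2) that is quadratic in $\sigma-1$, and its use in differentiating the iteration.

## 4 DYS-Net Without LICQ

All proofs are in Appendix A.

**The Forward Pass** We first need a rate for the iterates that does not deteriorate at degenerate costs.

**Theorem 2.** *On any segment, for all $t$ and all $k\ge K_0$,*

$$\|x^k-x_\Theta\|\le\operatorname{dist}(z^k,\operatorname{Fix}T_\Theta)\le Re^{-\nu k/4}. \tag{7}$$

*Moreover, $R\le\sup_t\big(\|z^0\|+\|x_\Theta\|+\alpha\chi\|Qx_\Theta+w_\Theta\|\big)<\infty$.*

**The Backward Pass** We begin with a single Jacobian. Define

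$$\mathcal L_z=\mathcal H_1\cap\mathcal H_{2,z},\qquad \mathcal F_z=\mathcal H_1^\perp\cap\mathcal H_{2,z}^\perp,\qquad c_z=\|PD_z-P_{\mathcal L_z}\|.$$

The number $c_z$ is the cosine of the Friedrichs angle between $\mathcal H_1$ and $\mathcal H_{2,z}$.

**Theorem 3.** *Let $Q=\gamma I$ and $\alpha\in(0,2/\gamma)$. For every $A$ and $z$ we have $M_z=P_{\mathcal F_z}+N_z$, where $N_zP_{\mathcal F_z}=P_{\mathcal F_z}N_z=0$ and*

$$\|N_z\|=\begin{cases}\max\{c_z,|1-\alpha\gamma|\}&\text{if }\mathcal L_z\ne\{0\},\\ c_z&\text{if }\mathcal L_z=\{0\}.\end{cases} \tag{8}$$

*Furthermore $\max_z c_z^2=1-\chi^{-2}$, so $\|N_z\|\le\sqrt{1-\nu}$. If $A$ has full row rank and $z$ is a fixed point, then $\|M_z\|<1$ if and only if LICQ holds at $x_\Theta$.*

Under LICQ, the proof of McKenzie et al. gives the bound $\max\{\sqrt{c_z},|1-\alpha\gamma|\}$, which (8) sharpens. Without LICQ, $I-M_z$ is singular. But parameters enter through $P$ and the output is read through $D_z$, and both vanish on $\mathcal F_z$. So we may still use

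$$G_m(z)=-\alpha D_z\sum_{j=0}^{m-1}M_z^jP$$

to approximate $\partial x_\Theta/\partial w$. This needs only the last iterate, and $m=1$ is JFB.

**Corollary 4.** *Let $Q=\gamma I$ and $\alpha\in(0,2/\gamma)$. For every $z$ and $m\geq1$,*

$$\|G_m(z)+\gamma^{-1}P_{\mathcal L_z}\|\le2\alpha\nu^{-1}e^{-\nu m/2}. \tag{9}$$

*On any segment, for $K\ge K_0$,*

$$\big\|G_m(z^K)\dot w-\dot x_\Theta\big\|_{L^2[0,1]}\le\frac V\nu e^{-\nu m/2}+\frac{2^{n+1}\chi\sqrt{RV}}{\alpha\gamma}e^{-\nu K/8}. \tag{10}$$

Theorem 3 does not control the products of Jacobians in (5). The subspace $\mathcal F_{z^k}$ changes with $k$, so an error can remain in it, undamped, and reach the output much later. Our main result bounds this effect.

**Theorem 5.** *Let $A$ be arbitrary, $\mathcal C\ne\emptyset$ and $\|I-\alpha Q\|<1$. On any segment, for all $K\ge K_0$,*

$$\big\|\dot x^K-\dot x_\Theta\big\|_{L^2[0,1]}\le2\lambda^{-3}(R+V)(K+1)\,e^{-\lambda K}. \tag{11}$$

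*The same bound holds for $\dot z^K-\dot z^\infty$, where $z^\infty=\lim_k z^k$. Moreover, for almost every $\Theta$,*

$$\Big\|\frac{dx^K}{d\Theta}-\frac{dx_\Theta}{d\Theta}\Big\|=O(e^{-\lambda K/2}). \tag{12}$$

The rate $\lambda$ does not depend on $b$, the costs, the network or the initialization. Taking $\Theta=z^0$ with $w$ fixed gives a replacement for the inequality $\|\partial T_\Theta/\partial z\|<1$. For **every** cost vector and almost every initialization,

$$\|D_{z^K}M_{z^{K-1}}\cdots M_{z^0}\|=O(e^{-\lambda K/2}).$$

Here is the idea of the proof. We regard $z^k$ as a function of $t$ and measure it in a Sobolev seminorm of order $1+\epsilon$. Apart from an additive term, one DYS step multiplies this seminorm by at most $1+O(\epsilon^2/\mu)$. Interpolating with (7) then bounds the first derivative by roughly $\exp\big((C\epsilon^2/\mu-c\epsilon\nu)k\big)$. The gain is linear in $\epsilon$ and the loss is quadratic, so a small $\epsilon$ gives geometric decay.

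**Corollary 6.** *Let $\ell$ be a $C^1$ function of $x$. For almost every $\Theta$ with $d\ell(x_\Theta)/d\Theta\ne0$, the negative backpropagated gradient is a descent direction for all large $K$. If $Q=\gamma I$, the same holds for the gradient computed with $G_m(z^K)$, for all large $K$ and $m$.*

No conditioning assumption on the network is needed. We make no descent claim for $m=1$.

**Learned Constraints** The method also applies when the polyhedron depends on $\Theta$, although the rate is then no longer uniform.

**Theorem 7.** *Let $A_\Theta,b_\Theta,Q_\Theta,w_\Theta,z^0_\Theta$ be regular. Suppose that, for all $\Theta$, $A_\Theta$ has full row rank, $\mathcal C_\Theta\ne\emptyset$, and $Q_\Theta$ is symmetric with $\|I-\alpha Q_\Theta\|<1$. Then for almost every $\Theta$ the sequence $dx^K/d\Theta$ converges geometrically, and its limit is $dx_\Theta/d\Theta$ if that derivative exists.*

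## 5 Examples

### 5.1 Shortest Path Prediction

Let $A$ be the incidence matrix of a connected directed graph, with one row deleted. If $x_\Theta$ vanishes on all arcs at some node, the incidence row of that node is a nonzero vector of $\mathcal F_z$ at every fixed point. Thus LICQ fails. Our bounds still apply, with polynomial constants.

**Corollary 8.** *If $A$ is totally unimodular and $b$ is integral, then $\chi\le n$ and $\delta\ge n^{-1/2}$. For $Q=\gamma I$ and $\alpha=1/\gamma$, the error in (11) is at most $\varepsilon$ after*

$$O\Big(nR^2+n^4\log\big(2+n(R+V)/\varepsilon\big)\Big)$$

*iterations.*

### 5.2 A Problem Degenerate at Every Cost

Take $A=(1,1,1)$, $b=0$, $\alpha=\gamma=1$, $z^0=0$ and $\Theta=w$. Then $x_\Theta\equiv0$ and LICQ never holds. By (2), $z^k=\theta_k\mathbf 1-w$ for $k\ge1$, where

$$\theta_1=\tfrac13\sum_iw_i,\qquad \theta_{k+1}=\tfrac13\sum_i\min\{w_i,\theta_k\}.$$

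Hence $\theta_k\downarrow\min_iw_i$. For every $w$ the limit $z^\infty$ has a zero coordinate, so it is not strictly complementary.

For $w=(t,-t,1)$ with $|t|<3^{-K}$ we get $x^K=(3^{-K}-t,\,3^{-K}+t,\,0)$. At $t=0$ the derivative is $(-1,1,0)$ for all $K$, while the true derivative is zero. So the exceptional set in (12) cannot be removed, even where $x_\Theta$ and all the iterates are differentiable.

### 5.3 The Dependence on $\chi$

**Proposition 9.** *Let $Q=\gamma I$, $\alpha=1/\gamma$ and $\Theta=w$. For every $A$ there are $b$, $z^0$ and a nonempty open set of costs on which, for all $K\ge1$,*

$$\frac{dx^K}{dw}=G_K(z^K),\qquad \Big\|\frac{dx^K}{dw}-\frac{dx_\Theta}{dw}\Big\|=\gamma^{-1}(1-\chi^{-2})^{K-1/2}.$$

At this step size, therefore, the exponent in (9) has the optimal order $\chi^{-2}$ for large $\chi$. The best exponent in Theorem 5 lies between the orders $\chi^{-4}$ and $\chi^{-2}$.

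## 6 Conclusions

LICQ is necessary for the DYS Jacobian to be a contraction, but it is not needed for fast and correct differentiation. Backpropagation converges linearly at a rate determined by $A$ and $q$ alone. We have not optimized the numerical constants, and the gap between $\chi^{-4}$ and $\chi^{-2}$ remains open. So does the unregularized case $\gamma=0$, where the damping used in Lemma 11 is absent.

## References

- H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan and X. Wang. The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle. *J. Approx. Theory*, 2014.
- J. Bolte, E. Pauwels and S. Vaiter. Automatic differentiation of nonsmooth iterative algorithms. *NeurIPS*, 2022.
- G. Bourdaud and Y. Meyer. Fonctions qui opèrent sur les espaces de Sobolev. *J. Funct. Anal.*, 1991.
- R. Cole, C. Hertrich, Y. Tao and L. A. Végh. A first order method for linear programming parameterized by circuit imbalance. arXiv:2311.01959, 2023.
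- D. Davis and W. Yin. A three-operator splitting scheme and its optimization applications. *Set-Valued Var. Anal.*, 2017.
- F. Ekbatani, B. Natura and L. A. Végh. Circuit imbalance measures and linear programming. arXiv:2108.03616, 2021.
- S. Wu Fung, H. Heaton, Q. Li, D. McKenzie, S. Osher and W. Yin. JFB: Jacobian-free backpropagation for implicit networks. *AAAI*, 2022.
- E. Gelphman, D. Verma, N. T. Yang, S. Osher and S. Wu Fung. On the convergence of Jacobian-free backpropagation for optimal control problems with implicit Hamiltonians. arXiv:2602.00921, 2026.
- Z. Geng, X.-Y. Zhang, S. Bai, Y. Wang and Z. Lin. On training implicit models. *NeurIPS*, 2021.
- R. Grazzi, M. Pontil and S. Salzo. Nonsmooth implicit differentiation: deterministic and stochastic convergence rates. arXiv:2403.11687, 2024.
- J. Han and D. Sun. Newton and quasi-Newton methods for normal maps with polyhedral sets. *J. Optim. Theory Appl.*, 1997.
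- A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.
- S. Kayalar and H. L. Weinert. Error bounds for the method of alternating projections. *Math. Control Signals Systems*, 1988.
- X. Li, K. Kan, D. Verma, K. Kumar, S. Osher and S. Wu Fung. End-to-end learning of safe optimal feedback control in high dimensions with control barrier function layers. arXiv:2607.20674, 2026.
- R. Liao et al. Reviving and improving recurrent back-propagation. *ICML*, 2018.
- D. McKenzie, S. Wu Fung and H. Heaton. Differentiating through integer linear programs with quadratic regularization and Davis-Yin splitting. *TMLR*, 2024. arXiv:2301.13395.
- S. Mehmood and P. Ochs. Fixed-point automatic differentiation of forward–backward splitting algorithms for partly smooth functions. arXiv:2208.03107, 2022.
- R. Musina and A. I. Nazarov. A note on truncations in fractional Sobolev spaces. arXiv:1701.04425, 2017.
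- E. Pauwels and S. Vaiter. The derivatives of Sinkhorn–Knopp converge. *SIAM J. Optim.*, 2023.
- A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
- Z. Yang, Z. Gu and Y. Yuan. Efficient and provably convergent end-to-end training of deep neural networks with linear constraints. arXiv:2605.11526, 2026.

## Appendix A: Proofs

We recall each claim briefly before its proof. We use two known identities, valid for any pair of subspaces:

$$\|P^\perp D_z^\perp-P_{\mathcal F_z}\|=c_z,\qquad \|(D_zP)^K-P_{\mathcal L_z}\|=c_z^{2K-1}\quad(K\ge1). \tag{13}$$

For the first see Bauschke et al. (2014, Fact 2.3). The second is due to Kayalar & Weinert (1988). We also need a standard decomposition.

**Lemma 10.** *Let $\mathcal W\in\{\mathcal H_1,\mathcal H_1^\perp\}$. Every $u\in\mathbb R^n$ can be written as $u=v+r$, where $r\in\mathcal W$, each of $v_i,r_i$ lies between $0$ and $u_i$, and $\|v\|\le\chi\operatorname{dist}(u,\mathcal W)$.*

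*Proof.* Let $\mathcal O$ be the cone of vectors $y$ with $y_iu_i\ge0$ for all $i$, and $y_i=0$ when $u_i=0$. The polyhedron $(u+\mathcal W)\cap\mathcal O$ contains $u$ and contains no line. So $u=v+r$, where $v$ is a convex combination of its vertices and $r\in\mathcal W\cap\mathcal O$. This gives the coordinate bounds.

The support of a vertex $y$ carries no nonzero vector of $\mathcal W$, since otherwise $y$ could move both ways along that vector. Hence $\|y\|\le\chi\operatorname{dist}(y,\mathcal W)=\chi\operatorname{dist}(u,\mathcal W)$, and the same bound holds for $v$. ∎

**Theorem 2.** *The bound (7) holds, and $R$ satisfies the stated estimate.*

*Proof.* Write $d(z)=\operatorname{dist}(z,\operatorname{Fix}T_\Theta)$, $x=z_+$ and $s=z_-$. Let $z_\Theta=x_\Theta-s_\Theta$ be any fixed point. By (3), the quantity

$$E(z)=\mu\|x-x_\Theta\|^2+\|P(s-s_\Theta)\|^2$$

does not depend on this choice. Since $(x-x_\Theta)^\top(s-s_\Theta)\le0$,

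$$\|x-x_\Theta\|^2+\|s-s_\Theta\|^2\le\|z-z_\Theta\|^2.$$

This gives the first inequality in (7). Together with (2), it also gives

$$\|T_\Theta(z)-z_\Theta\|^2\le q^2\|x-x_\Theta\|^2+\|P^\perp(s-s_\Theta)\|^2\le\|z-z_\Theta\|^2-E(z). \tag{14}$$

Thus $d(T_\Theta z)^2\le d(z)^2-E(z)$. We distinguish two cases.

*Case (i): $s$ vanishes on the support of some $\bar x\in\mathcal C$.* Apply Lemma 10 with $\mathcal W=\mathcal H_1^\perp$ to write $s_\Theta-s=v+r$. The vector $s'=s+v=s_\Theta-r$ lies coordinatewise between $s$ and $s_\Theta$, so $s'\ge0$. Also $Ps'=Ps_\Theta$. On the support of $\bar x$ we have $s_\Theta-s\ge0$, hence $r\ge0$. As $x_\Theta-\bar x\in\mathcal H_1$,

$$0\le x_\Theta^\top s'=-x_\Theta^\top r=-\bar x^\top r\le0.$$

By (3), $x_\Theta-s'$ is a fixed point. Therefore, by Cauchy–Schwarz,

$$d(z)\le\|x-x_\Theta\|+\chi\|P(s-s_\Theta)\|\le\sqrt{E(z)/\nu}, \tag{15}$$

and so $d(T_\Theta z)^2\le(1-\nu)d(z)^2$.

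*Case (ii): there is no such $\bar x$.* Then $x$ lies in the subspace $\operatorname{Span}(e_i:s_i=0)$, which misses $\mathcal C$. Hence $E(z)\ge\mu\delta^2$.

Along the iteration, case (ii) occurs at most $R^2/(\mu\delta^2)=K_0/2$ times. For $k\ge K_0$, at least half of the first $k$ steps are therefore in case (i), and (7) follows. The estimate on $R$ follows from (3) and from (15) at $z=0$. ∎

**Theorem 3.** *The matrix $N_z=M_z-P_{\mathcal F_z}$ has norm (8), $\max_zc_z^2=1-\chi^{-2}$, and LICQ characterizes $\|M_z\|<1$.*

*Proof.* Drop the subscript $z$. By (4), $MP_{\mathcal F}=P_{\mathcal F}M=P_{\mathcal F}$, so $NP_{\mathcal F}=P_{\mathcal F}N=0$. We have

$$N=(P^\perp D^\perp-P_{\mathcal F})+(1-\alpha\gamma)PD.$$

The first term vanishes on $\mathcal H_2$ and has range in $\mathcal H_1^\perp$. The second vanishes on $\mathcal H_2^\perp$ and has range in $\mathcal H_1$. So $\|N\|$ is the larger of their norms. The first norm is $c$ by (13). Also $\|PD\|$ equals $1$ if $\mathcal L\ne\{0\}$, and $c$ otherwise. This proves (8).

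Next, $c$ is the norm of $P$ restricted to $\mathcal H_2\cap\mathcal L^\perp$. For $u$ in this subspace, Lemma 10 with $\mathcal W=\mathcal H_1$ gives $r\in\mathcal L$ with $\|u\|\le\|u-r\|\le\chi\|P^\perp u\|$. Hence $c^2\le1-\chi^{-2}$. Since $\nu\le\min\{\mu,\chi^{-2}\}$, we get $\|N\|^2\le1-\nu$.

To see that equality occurs, assume $\chi>1$ and let $(v,\mathcal W)$ attain $\chi$. If $\mathcal W=\mathcal H_1$, choose $z$ positive exactly on $\operatorname{supp}(v)$. Then $\mathcal L=\{0\}$ and $c^2\ge\|Pv\|^2/\|v\|^2=1-\chi^{-2}$. If $\mathcal W=\mathcal H_1^\perp$, choose $z$ positive exactly off $\operatorname{supp}(v)$. Then $\mathcal F=\{0\}$, and (13) gives the same bound.

Finally, $\|M\|<1$ exactly when $\mathcal F=\{0\}$. At a fixed point, $\mathcal H_2^\perp$ is spanned by the $e_i$ with $[x_\Theta]_i=0$. LICQ asks that these vectors and the rows of $A$ be linearly independent. When $A$ has full row rank, this is the condition $\mathcal F=\{0\}$. ∎

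**Corollary 4.** *The bounds (9) and (10) hold.*

*Proof.* Put $\beta=\alpha\gamma\in(0,2)$. As $P_{\mathcal F}P=0$, we have $M^jP=N^jP$. So for any $u$ the series $v=-\alpha\sum_{j\ge0}M^jPu$ converges, and

$$-\alpha Pu=(I-M)v=P^\perp Dv+P(\beta Dv+D^\perp v).$$

Applying $P^\perp$ shows $Dv\in\mathcal L$. Applying $P_{\mathcal L}$ then gives $Dv=-\gamma^{-1}P_{\mathcal L}u$. The tail satisfies $\sum_{j\ge m}\|N\|^j\le2\nu^{-1}e^{-\nu m/2}$, which proves (9). Since $\alpha\|\dot w\|_\infty\le V/2$, this accounts for the first term of (10).

It remains to bound $\dot x_\Theta+\gamma^{-1}P_{\mathcal L_{z^K}}\dot w$. Partition $[0,1]$ into at most $4^n$ sets according to the supports of $x_\Theta$ and $x^K$. Fix one such set $\Omega$. On it, $\mathcal L'=\mathcal L_{x_\Theta}$, $\mathcal L=\mathcal L_{z^K}$ and $D=D_{z^K}$ are constant.

On $\Omega$, (3) gives $P_{\mathcal L'}(x_\Theta+w/\gamma)=0$, and any two values of $x_\Theta$ differ by a vector of $\mathcal L'$. So $x_\Theta$ agrees on $\Omega$ with a function $\xi(t)=\xi_0-\gamma^{-1}P_{\mathcal L'}w(t)$. For all $t$, define

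$$g=D^\perp\xi+P_{\mathcal L}(\xi+w/\gamma).$$

Then $\gamma\dot g=\big(P_{\mathcal L}(I-P_{\mathcal L'})-D^\perp P_{\mathcal L'}\big)\dot w$. This matrix has norm at most one, so $\operatorname{Var}(\dot g)\le V/\beta$.

For $t\in\Omega$, let $x_\Theta-s_\Theta$ be the fixed point nearest to $z^K$. By (3) and (7),

$$g=D^\perp(x_\Theta-x^K)+\beta^{-1}P_{\mathcal L}(s_\Theta-z^K_-),\qquad \|g\|\le a\triangleq3\beta^{-1}Re^{-\nu K/4}.$$

Let $\pi$ be the projection onto the ball of radius $a$ about $0$. By monotonicity of $\pi$, we have $\dot g^\top\frac{d}{dt}\pi(g)\ge0$ almost everywhere. This expression equals $\|\dot g\|^2$ almost everywhere on $\Omega$. Integrating by parts,

$$\int_\Omega\|\dot g\|^2dt\le\int_{\mathbb R}\dot g^\top\tfrac{d}{dt}\pi(g)\,dt\le a\operatorname{Var}(\dot g)\le aV/\beta.$$

The vector $u=(I-P_{\mathcal L})\dot\xi$ lies in $\mathcal H_1\cap\mathcal L^\perp$. So $\|Du\|\le c_{z^K}\|u\|$, and Theorem 3 gives $\|u\|\le\chi\|D^\perp u\|=\chi\|D^\perp\dot\xi\|$. Hence $\|\dot x_\Theta+\gamma^{-1}P_{\mathcal L}\dot w\|\le\chi\|\dot g\|$ almost everywhere on $\Omega$. Summing over the sets $\Omega$ yields the second term of (10). ∎

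We now prepare for Theorem 5. Let $\mathcal U$ be the class of Lipschitz functions on $\mathbb R$ that are constant on $(-\infty,0]$ and on $[1,\infty)$. Write $\|\cdot\|_2$ for the $L^2(\mathbb R)$ norm. For $0<\epsilon\le1/10$, set

$$\Delta_hf(t)=f(t+h)-2f(t)+f(t-h),\qquad [f]^2=\int_0^\infty\|\Delta_hf\|_2^2\,\frac{dh}{h^{3+2\epsilon}}.$$

This is a Sobolev seminorm of order $1+\epsilon$.

**Lemma 11.** *Let $\eta=4(4^\epsilon-1)$, suppose $\eta^2<\mu$, and put $\Lambda=(1-\eta^2/\mu)^{-1/2}$. If $z\in\mathcal U$ and $[z]<\infty$, then*

$$q^2[z_+]^2+[z_-]^2\le\Lambda^2[z]^2,\qquad [z_+]\le\Lambda[z].$$

*Proof.* Let $x=z_+$ and $s=z_-$, and define

$$B(h)=\int_{\mathbb R}\big(x(t+h)+x(t-h)\big)^\top s(t)\,dt\ge0.$$

Since $x(t)^\top s(t)=0$ and $z\in\mathcal U$, the inner product of any translate of $x$ with any translate of $s$ has compact support. In particular $B(h)=O(1+h)$. Expanding into nine terms and translating each gives

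$$\int_{\mathbb R}(\Delta_hx)^\top\Delta_hs\,dt=B(2h)-4B(h). \tag{16}$$

A product $x_i(t\pm h)s_i(t)$ can be nonzero only if $x_i(t)=0$ and $s_i(t\pm h)=0$. Apply Cauchy–Schwarz over $i$, the sign and $t$, and translate in the second factor. This gives

$$B(h)^2\le\Big(\sum_i\int_{\{x_i=0\}}\!\big(x_i(t+h)^2+x_i(t-h)^2\big)dt\Big)\Big(\sum_i\int_{\{s_i=0\}}\!\big(s_i(t+h)^2+s_i(t-h)^2\big)dt\Big).$$

At a zero $t$ of a nonnegative function $f$ we have $f(t+h)^2+f(t-h)^2\le(\Delta_hf(t))^2$. Therefore

$$B(h)\le\|\Delta_hx\|_2\|\Delta_hs\|_2. \tag{17}$$

Fix $h_0>0$. Let $X,S,Z$ be the seminorms of $x,s,z$ with the integral restricted to $h\ge h_0$. They are finite, since $\|\Delta_hf\|_2^2=O(1+h)$ for $f\in\mathcal U$. By (16), the corresponding inner product of $x$ and $s$ equals

$$4^{1+\epsilon}\int_{2h_0}^\infty\frac{B(h)\,dh}{h^{3+2\epsilon}}-4\int_{h_0}^\infty\frac{B(h)\,dh}{h^{3+2\epsilon}}\le\eta\int_{h_0}^\infty\frac{B(h)\,dh}{h^{3+2\epsilon}}\le\eta XS,$$

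where the last step uses (17) and Cauchy–Schwarz. Hence

$$Z^2\ge X^2+S^2-2\eta XS.$$

Using $2\eta XS\le\mu X^2+(\eta^2/\mu)S^2$, we obtain

$$Z^2\ge q^2X^2+\Lambda^{-2}S^2\ge\Lambda^{-2}(q^2X^2+S^2).$$

Using instead $2\eta XS\le\eta^2X^2+S^2$, we obtain $Z^2\ge(1-\eta^2)X^2\ge\Lambda^{-2}X^2$. Now let $h_0\downarrow0$. ∎

For the next lemma, put

$$\partial_hf(t)=\frac{f(t+h)-f(t)}h,\qquad \omega_rf(t)=\Big(\frac1r\int_r^{2r}\|\partial_hf(t)-\dot f(t)\|^2dh\Big)^{1/2}.$$

**Lemma 12.** *For $f\in\mathcal U$ and $r>0$, we have $[f]\le2\operatorname{Var}(\dot f)$ and $\|\omega_rf\|_2\le2\epsilon^{-1}r^\epsilon[f]$.*

*Proof.* Let $v=\operatorname{Var}(\dot f)$, which we may assume finite for the first claim. The function $\Delta_hf$ is the convolution of the measure $d\dot f$ with $(h-|t|)_+$, so $\|\Delta_hf\|_2^2\le v^2h^3$. It is also the convolution of $\dot f$ with $\mathbf 1_{[-h,0]}-\mathbf 1_{[0,h]}$, so $\|\Delta_hf\|_2^2\le2h\|\dot f\|_1^2\le v^2h$. Using the first bound for $h\le1$ and the second for $h\ge1$ gives $[f]^2\le4v^2$.

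For the second claim, note that $\partial_{2h}f-\partial_hf=\Delta_hf(\cdot+h)/(2h)$, and that $\partial_hf\to\dot f$ in $L^2$ as $h\to0$. Telescoping gives

$$\|\partial_hf-\dot f\|_2\le\sum_{j\ge1}\frac{\|\Delta_{2^{-j}h}f\|_2}{2\cdot2^{-j}h}.$$

By Minkowski's inequality and a change of variables,

$$\Big(\int_0^\infty\|\partial_hf-\dot f\|_2^2\frac{dh}{h^{1+2\epsilon}}\Big)^{1/2}\le\frac12\sum_{j\ge1}2^{-j\epsilon}[f]\le\frac{[f]}\epsilon.$$

Restricting to $h\in[r,2r]$ gives $\|\omega_rf\|_2^2\le r^{-1}(2r)^{1+2\epsilon}\epsilon^{-2}[f]^2$, which suffices. ∎

**Theorem 5.** *The backpropagated derivatives satisfy (11) and (12).*

*Proof.* Fix a segment. All iterates belong to $\mathcal U$. Choose $\epsilon=\mu\nu/600$ and $r_k=e^{-\nu k/8}$. Since $\nu\le1/2$, we have $\epsilon\le1/1200$, and so $\eta\le6\epsilon$ and $\eta^2/\mu\le0.06\,\epsilon\nu$. It follows that

$$\Lambda\le e^{0.06\epsilon\nu}\le1.001,\qquad r_k^\epsilon\Lambda^k\le e^{-0.065\epsilon\nu k}\le e^{-\lambda k}. \tag{18}$$

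*Growth of the seminorm.* The first two terms of (2) lie in fixed orthogonal subspaces. So Lemmas 11 and 12 give

$$[z^{k+1}]\le\big(q^2[z^k_+]^2+[z^k_-]^2\big)^{1/2}+\alpha[w]\le\Lambda[z^k]+2V.$$

As $[z^0]\le2V$, induction yields $[z^k]\le2V(k+1)\Lambda^k$. Also $[x^k]\le\Lambda[z^k]$. Let $g_k$ denote either $x^{k+1}-x^k$ or $z^{k+1}-z^k$. Then

$$[g_k]\le7V(k+1)\Lambda^k.$$

*Interpolation.* For $k\ge K_0$, (7) and (14) give $\|g_k\|_\infty\le2Re^{-\nu k/4}$. For almost every $t$,

$$\|\dot g_k(t)\|\le\omega_{r_k}g_k(t)+2\|g_k\|_\infty/r_k.$$

By Lemma 12 and (18),

$$\|\dot g_k\|_{L^2[0,1]}\le14\epsilon^{-1}V(k+1)e^{-\lambda k}+4Re^{-\nu k/8}\le\lambda^{-1}(R+V)(k+1)e^{-\lambda k}.$$

Here we used $14/\epsilon=8400/(\mu\nu)\le1/\lambda$ and $\lambda\le\nu/8$.

*Summation.* The sequences $\dot x^k$ and $\dot z^k$ are thus Cauchy in $L^2[0,1]$. Since $x^k\to x_\Theta$ and $z^k\to z^\infty$ uniformly, their limits are $\dot x_\Theta$ and $\dot z^\infty$. Now (11) and its analogue for $z$ follow from

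$$\sum_{k\ge K}(k+1)e^{-\lambda k}\le\frac{(K+1)e^{-\lambda K}}{(1-e^{-\lambda})^2}\le2\lambda^{-2}(K+1)e^{-\lambda K}.$$

*Pointwise convergence.* By (11), the function $\sum_Ke^{\lambda K}\|\dot x^K-\dot x_\Theta\|^2$ is integrable on $[0,1]$, hence finite almost everywhere. So the error is $O(e^{-\lambda K/2})$ at almost every point of every segment. The maps $x^K$ are locally Lipschitz in $\Theta$, and so is $x_\Theta$ by strong convexity. They are therefore differentiable almost everywhere. Applying Fubini's theorem in each coordinate direction proves (12). ∎

**Corollary 6.** *Both backward passes eventually give descent directions.*

*Proof.* By (7) and (12), the backpropagated gradient converges to the true gradient for almost every $\Theta$. If the latter is nonzero, their inner product is eventually positive.

For $G_m$, the proof of Corollary 4 bounds $\|\dot x_\Theta+\gamma^{-1}P_{\mathcal L_{z^K}}\dot w\|_{L^2[0,1]}$ by a geometric sequence. As above, it follows that $-\gamma^{-1}P_{\mathcal L_{z^K}}\,dw_\Theta/d\Theta\to dx_\Theta/d\Theta$ almost everywhere. Since (9) is uniform in $z$, the computed gradient converges as $K,m\to\infty$. ∎

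**Theorem 7.** *With learned $A$, $b$ and $Q$, the derivatives converge geometrically almost everywhere, to the true derivative if it exists.*

*Proof.* By Fubini's theorem it suffices to work on one segment. Let $q=\max_t\|I-\alpha Q(t)\|<1$ and $\mu=1-q^2$. With $y^k=(z^k_+,z^k_-)$, the iteration is $z^{k+1}=Uy^k+u$, where

$$U=\big[P(I-\alpha Q),\ -P^\perp\big],\qquad u=A^\dagger b-\alpha Pw.$$

Since $A$ has full row rank, $U$ and $u$ are smooth functions of the data. They thus lie in $\mathcal U$ and have derivatives of bounded variation.

We have $\|U(t)\|\le1$, and $z\mapsto(z_+,z_-)$ is nonexpansive and preserves norms. Hence $\|z^k\|_\infty=O(k)$, and

$$\operatorname{Lip}(z^{k+1})\le\operatorname{Lip}(z^k)+\operatorname{Lip}(U)\|z^k\|_\infty+\operatorname{Lip}(u).$$

So $\operatorname{Lip}(z^k)=O(k^2)$. Next, use the product rule

$$\Delta_h(Uy)=U\Delta_hy+(\Delta_hU)y+\sum_\pm\big(U(\cdot\pm h)-U\big)\big(y(\cdot\pm h)-y\big).$$

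The last sum is supported in $[-h,1+h]$ and bounded by $2\operatorname{Lip}(U)\operatorname{Lip}(y)\min\{h,1\}^2$. For $y=y^k$, the last two terms therefore contribute $O(k^2)$ to the seminorm. The first contributes at most $(q^2[z^k_+]^2+[z^k_-]^2)^{1/2}$. For any $\epsilon$ allowed in Lemma 11, we conclude that

$$[z^{k+1}]\le\Lambda[z^k]+O(k^2),\qquad\text{hence}\qquad[x^k]=O(k^3\Lambda^k).$$

By Theorem 2, applied at each fixed $t$, the measurable sets

$$\Omega_N=\{t\in(0,1):\|x^k(t)-x_{\Theta(t)}\|\le Ne^{-k/(4N)}\text{ for all }k\},\qquad N=2,3,\dots,$$

cover $(0,1)$. Fix $N$. Put $\nu=1/N$, and define $\lambda$, $\epsilon$ and $r_k$ from $\mu$ and $\nu$ as before. Lemma 12 and (18) give $\|\omega_{r_k}x^j\|_2=O(k^3e^{-\lambda k})$ for $j\in\{k,k+1\}$. So for almost every $t$, both $\omega_{r_k}x^k(t)$ and $\omega_{r_k}x^{k+1}(t)$ are $O(e^{-\lambda k/2})$.

Almost every such $t$ in $\Omega_N$ is a Lebesgue density point of $\Omega_N$. For large $k$, at least half of the $h\in[r_k,2r_k]$ then satisfy $t+h\in\Omega_N$. By averaging, one of them, $h_k$, satisfies

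$$\|\partial_{h_k}x^j(t)-\dot x^j(t)\|=O(e^{-\lambda k/2})\quad\text{for both }j=k,k+1.$$

Because $t$ and $t+h_k$ lie in $\Omega_N$, we also have $\|\partial_{h_k}x^j(t)-\partial_{h_k}x_\Theta(t)\|\le2Ne^{-\nu k/8}$. Thus $\dot x^k(t)$ and $\dot x^{k+1}(t)$ are both within $O(e^{-\lambda k/2})$ of $\partial_{h_k}x_\Theta(t)$. So $\dot x^k(t)$ converges geometrically. Since $h_k\to0$, its limit is $\dot x_\Theta(t)$ whenever that derivative exists. ∎

**Corollary 8.** *For totally unimodular $A$ and integral $b$, $\chi\le n$ and $\delta\ge n^{-1/2}$, and the iteration bound holds.*

*Proof.* We use two standard facts (Schrijver, 1986, Chapter 19): pivoting preserves total unimodularity, and $\mathcal C$ has integral vertices.

If $\mathcal H_1$ is $\{0\}$ or $\mathbb R^n$, then $\chi=1$. Otherwise, after permuting coordinates, $\mathcal H_1=\operatorname{Null}[I\ \ E]$ and $\mathcal H_1^\perp=\operatorname{Null}[-E^\top\ \ I]$ with $E$ totally unimodular. Let $C$ be either matrix and $\mathcal W$ its null space. If $v$ is as in the definition of $\chi$, its support extends to a column basis $B$ of $C$. Then $v_B=C_B^{-1}C(v-r)$ for all $r\in\mathcal W$. The entries of $C_B^{-1}C$ lie in $\{0,\pm1\}$, so its norm is at most $n$. Thus $\chi\le n$.

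If $\mathcal C$ misses $\operatorname{Span}(e_i:i\in J)$, the minimum of $\sum_{i\notin J}x_i$ over $\mathcal C$ is attained at a vertex and is a positive integer. Hence $\delta\ge n^{-1/2}$.

For $\alpha\gamma=1$ we get $\mu=1$, $K_0\le2nR^2$ and $\lambda\ge10^{-4}(n^2+1)^{-2}$. Substituting into (11) gives the iteration bound. ∎

**Proposition 9.** *On an open set of costs the error equals $\gamma^{-1}(1-\chi^{-2})^{K-1/2}$.*

*Proof.* By Theorem 3, choose $\bar z\in\{\pm1\}^n$ with $c_{\bar z}^2=1-\chi^{-2}$. Let $D$, $M$, $N$ and $\mathcal L$ refer to $\bar z$. Put $b=A\bar z_+$, $\bar w=-\gamma\bar z$ and $z^0=\bar z$. By (3), $\bar z$ is a fixed point for the cost $\bar w$.

For $w$ near $\bar w$, the point $\bar z-\alpha\sum_{j\ge0}N^jP(w-\bar w)$ is close to $\bar z$ and is a fixed point. By (14), all iterates stay in the open orthant of $\bar z$. Hence $dx^K/dw=G_K(\bar z)=G_K(z^K)$, and $dx_\Theta/dw=-\gamma^{-1}P_{\mathcal L}$ by (9).

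Here $M=P^\perp D^\perp$. The matrix $Y_K=\sum_{j<K}M^jP$ satisfies $PY_K=P$, so

$$Y_{K+1}=MY_K+P=Y_K-P^\perp DY_K.$$

Thus $DY_{K+1}=DP\,DY_K$, and $G_K(\bar z)=-\gamma^{-1}(DP)^K$. The claim follows from the second identity in (13). ∎
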